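\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Limits of Window-Based Strategies in Two-Player Zero-Sum Stochastic Bayesian Games with Positive Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well a player can do in a long undiscounted zero-sum stochastic Bayesian game by repeatedly solving $n$-stage games exactly, with no terminal payoff. All transition probabilities are assumed to be positive. The window-by-window method of Orpa and Li then loses $O(1/n)$ per stage, and this order is attained. A suitable overlap of the windows gives $o(1/n)$ in every such game. We show that this cannot be improved. For every positive sequence $\eta_n\to0$ there is a game in which, for infinitely many $n$, the loss is at least $\eta_n/n$ for every re-solving schedule and all nonincreasing stage weights. One game with rational data forces a loss of order at least $1/(n\log^2 n)$ for all $n\ge2$. In another, re-solving at every stage loses a constant per stage, however long the window is. In these examples the player who solves the windows is the only one with private information, actions do not affect the state, and states two stages apart are independent.
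\end{abstract}

\section{Introduction}

In many security problems two opponents interact for a long time, and each has a changing state that the other cannot see. Zero-sum stochastic Bayesian games model this situation, and extend the repeated games of \cite{AM}. An $N$-stage game can be solved by a linear program (LP) \cite{vS}, but the size of the LP is exponential in $N$.

Orpa and Li \cite{OL} proposed to solve only games of $n<N$ stages. Their window-by-window method plays one $n$-stage solution after another, and links them through the sufficient statistic of the dual game \cite{DM,Ros,Sor}. For payoffs in $[0,\bar G]$ and discount factor $\lambda$, their Theorem 3 bounds the total loss by
\begin{equation}\label{eq:OL}
\bar G\sum_{t=n+1}^{N}\lambda^{t-1}.
\end{equation}
Related discounted bounds for repeated games are in \cite{LS}. At $\lambda=1$, the bound \eqref{eq:OL} gives up every stage after the first window.

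One expects much more when all transition probabilities are positive, as in the case study of \cite{OL}. If states are observed, such conditions make the loss per stage of receding horizon play decay geometrically in $n$, both in Markov decision processes \cite{HL,AS} and in Markov games \cite{CM}. In partially observed control, filter stability similarly justifies short windows over the past \cite{KY}.

This paper determines the worst-case rate for windows over the future when states are private. For games with positive transitions and windows that are solved exactly, it proves the following.
\begin{enumerate}
\item The window-by-window method loses a bounded amount per window, whatever vector payoffs it uses. One fixed game attains this order (Theorem \ref{thm:wbw}).
\item For $\lambda=1$, discarding a suitable final part of each window reduces the loss per stage from $O(1/n)$ to $o(1/n)$ (Theorem \ref{thm:overlap}).
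\item No better rate holds in all games, even if the player may choose when to re-solve and may use any nonincreasing weights inside a window (Theorem \ref{thm:main}). This is the main result. Whether some finite window can give zero loss per stage is undecidable (Corollary \ref{cor:undec}).
\item For $\lambda=1$ and every $\epsilon>0$, there is a game in which re-solving every $m$ stages loses at least a constant times $m^{-1-\epsilon}$ per stage, for all $m$ and all $n\ge m$ (Theorem \ref{thm:resolve}).
\end{enumerate}
The lower bounds hold in Markov chain games with one informed player \cite{Ren}, with a chain that forgets its state completely in two steps. If the state were announced, a window of one stage would be optimal. The difficulty comes entirely from the public belief, which an optimal informed player can be made to use as a permanent memory.

Block strategies are a standard tool in Markov chain games \cite{Ren,Ney,GR}, and \cite{BQ} analyzes intricate belief dynamics in one such game. Our upper bounds adapt two classical ideas, the value iteration bounds of \cite{Odo} and the use of convexity to bound relative values in partially observed control \cite{Pla}. The closest negative result is due to M\"uller and Gr\"une \cite{MG}. They show that receding horizon control of a deterministic system with a periodic optimum can fail for arbitrarily long windows, and that re-solving once per period repairs it. Linearly decreasing weights are another repair \cite{SHMA}. Theorem \ref{thm:resolve} builds on their periodicity idea, but no re-solving period repairs its second example, and decreasing weights do not repair the examples of Theorem \ref{thm:main}.

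Sections \ref{sec:model} and \ref{sec:prelim} give the model and the facts that we need about primal and dual games. Section \ref{sec:problem} defines the strategies. Section \ref{sec:sim} constructs the games used in the lower bounds, and Section \ref{sec:perf} proves the theorems. Section \ref{sec:case} returns to the jamming game of \cite{OL}. The lemmas are proved in the Appendix.

\section{Game model}\label{sec:model}

We use the model of \cite{OL}. Write $\Delta(\cdot)$ for the set of probability distributions, $\|\cdot\|$ for the maximum norm and its operator norm, $z^+=\max\{z,0\}$ for real $z$, and $\osc f=\max f-\min f$. A game has the following data.
\begin{itemize}
\item Finite state sets $\mathcal K,\mathcal L$ and finite action sets $\mathcal A,\mathcal B$ of players 1 and 2.
\item Priors $p\in\Delta(\mathcal K)$ and $q\in\Delta(\mathcal L)$.
\item Transition matrices $P_{a,b}$ on $\mathcal K$ and $Q_{a,b}$ on $\mathcal L$.
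\item Payoffs $G_{k,l}(a,b)\in[0,\bar G]$, paid by player 2 to player 1.
\end{itemize}
The initial states are drawn independently. At stage $t$ each player sees its own state, and the players choose $a_t,b_t$ simultaneously. The next states are drawn independently from $P_{a_t,b_t}(k_t,\cdot)$ and $Q_{a_t,b_t}(l_t,\cdot)$. The history $\mathcal H_t=(a_1,b_1,\dots,a_{t-1},b_{t-1})$ is public. Payoffs are not observed, and recall is perfect.

The guarantee of a strategy $\sigma$ of player 1 and the value of the game are
\[
J^\sigma_{N,\lambda}=\min_\tau E_{p,q,\sigma,\tau}\sum_{t=1}^N\lambda^{t-1}G_{k_t,l_t}(a_t,b_t),
\qquad v_{N,\lambda}(p,q)=\max_\sigma J^\sigma_{N,\lambda},
\]
where $\lambda\in(0,1]$. A maximizing $\sigma$ is a security strategy. We omit $\lambda$ when it equals $1$. The loss per stage of a strategy defined at all stages is
\[
\loss(\sigma)=\limsup_{N\to\infty}\frac{v_N(p,q)-J_N^\sigma}{N}.
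\]
Results are stated for player 1. Exchanging the players gives the corresponding results for player 2.

\begin{definition}
A game is \emph{$\delta$-positive} if all entries of all $P_{a,b}$ and $Q_{a,b}$ are at least $\delta>0$. It is \emph{forgetful} if $|\mathcal L|=1$, all $P_{a,b}$ equal one matrix $P$ with positive entries, and all entries of $P^2$ are equal.
\end{definition}

Every forgetful game is $\delta$-positive for some $\delta$.

\section{Preliminary results}\label{sec:prelim}

\subsection{The primal game}

The belief $p_t$ is the law of $k_t$ given $\mathcal H_t$. The probability of a play is a product of one factor for each player. Hence $p_t$ is determined by $\sigma$ and $\mathcal H_t$, and it is also the law of $k_t$ given all the information of player 2.

The value is continuous, concave in $p$ and convex in $q$. With $v_{0,\lambda}=0$, it satisfies \cite[Lemma 1]{OL}
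\begin{equation}\label{eq:primal}
v_{n,\lambda}(p,q)=\max_X\min_Y\sum_{k,l,a,b}p(k)q(l)X(a,k)Y(b,l)\big[G_{k,l}(a,b)+\lambda v_{n-1,\lambda}(p_{ab},q_{ab})\big].
\end{equation}
Here $X(\cdot,k)\in\Delta(\mathcal A)$, $Y(\cdot,l)\in\Delta(\mathcal B)$, and $p_{ab},q_{ab}$ are the next beliefs after the actions $(a,b)$.

\begin{lemma}\label{lem:osc}
In a $\delta$-positive game, $\osc v_{n,\lambda}\le\bar G/\delta$ for all $n$ and $\lambda$. Moreover,
\[
\lim_{n\to\infty}\ \min_{0\le j\le n/2}\osc(v_n-v_j)=0 .
\]
\end{lemma}

\subsection{The dual game}

Let $\alpha_l(\sigma)$ be the guarantee of $\sigma$ in the $n$-stage game when $l_1=l$. In the dual game with parameters $p$ and $\nu\in\mathbb R^{\mathcal L}$, player 1 maximizes $\min_l[\nu(l)+\alpha_l(\sigma)]$. By \cite[Proposition 1]{OL}, its value satisfies
\begin{equation}\label{eq:conj}
w_{n,\lambda}(p,\nu)=\min_q\,[q^T\nu+v_{n,\lambda}(p,q)],\qquad
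v_{n,\lambda}(p,q)=\max_\nu\,[w_{n,\lambda}(p,\nu)-q^T\nu].
\end{equation}
For $\lambda=1$, every $j\ge1$ and every $(p,\nu)$, the dual recursive formula \cite[Proposition 2]{OL} provides $X$ and vectors $\nu_{ab}$ such that, for all $b$ and $l$,
\begin{equation}\label{eq:dual}
w_j(p,\nu)-\nu(l)\le\sum_{k,a}p(k)X(a,k)\Big[G_{k,l}(a,b)+w_{j-1}(p_{ab},\nu_{ab})-\sum_{l'}Q_{a,b}(l,l')\nu_{ab}(l')\Big].
\end{equation}

\begin{lemma}\label{lem:any}
In a $\delta$-positive game, let $\sigma$ be a security strategy of an $n$-stage dual game with arbitrary parameters $(p,\nu)$. Then $\alpha_l(\sigma)\ge\max v_{n,\lambda}-3\bar G/\delta^2$ for every $l$.
\end{lemma}

\section{Problem Statement}\label{sec:problem}

Suppose that player 1 can solve games of at most $n$ stages. We consider three ways to use this ability.

\begin{definition}
A \emph{window-by-window strategy} cuts the $N$ stages into windows of length $n$, the last possibly shorter. In the first window it follows a security strategy of the primal game of that length. In a later window starting at stage $t$, it follows a security strategy of the dual game of that length with parameters $(p_t,\nu_t)$. The vector $\nu_t$ may be any function of $\mathcal H_t$.
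\end{definition}

This is the method of \cite{OL} with the rule for $\nu_t$ left free. The next class lets the windows overlap.

\begin{definition}
Let $\lambda=1$ and $1\le m\le n$. An \emph{$(n,m)$-window strategy} starts with a maximizer $\nu_1$ in \eqref{eq:conj} and cuts time into blocks of $m$ stages. At the $i$th stage of a block, it takes $X$ and $\nu_{ab}$ from \eqref{eq:dual} with $j=n+1-i$ and parameters $(p_t,\nu_t)$. It plays $X$ and sets $\nu_{t+1}=\nu_{a_tb_t}$.
\end{definition}

The case $m=1$ is receding horizon play. For the lower bounds we take $|\mathcal L|=1$. Then $\nu$ is an additive constant, and the primal and dual games have the same security strategies. A \emph{weight vector} is a finite sequence $\omega_1\ge\omega_2\ge\dots>0$. Let $\Gamma_\omega(p)$ be the game in which stage $t$ has weight $\omega_t$.

\begin{definition}
Let $|\mathcal L|=1$. An \emph{$n$-look-ahead strategy} cuts time into blocks as follows. At the first stage $t$ of a block it chooses, as a function of $\mathcal H_t$, a weight vector $\omega$ of length at most $n$ and a block length at most that of $\omega$. During the block it follows a security strategy of $\Gamma_\omega(p_t)$.
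\end{definition}

When $|\mathcal L|=1$, this class contains the first two, since iterating \eqref{eq:dual} down to $j=1$ gives a security strategy. It also contains discounted windows, linearly weighted windows, and schedules that depend on the history. The problem is to find how fast the loss of these strategies can decrease with $n$ in a fixed game.

\section{Games that store a control problem in the belief}\label{sec:sim}

\subsection{Control problems}

A \emph{control problem} has a state $x\in\mathbb R^d$, an initial state in $[-1,1]^d$, and a control $u\in U$, where $U\subseteq\mathbb R^{d'}$ is a product of closed, possibly unbounded, intervals. The dynamics are
\[
x_{t+1}=F_{\xi_t}(x_t,u_t),
\]
where the $\xi_t$ are independent and uniform on a finite set $\Xi$. Each $F_\xi$ is affine, and its first $d'$ coordinates equal $u$. The stage cost $c(x,u)$ is a maximum of finitely many affine functions.

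A policy chooses $u_t$ from $\xi_1,\dots,\xi_{t-1}$, possibly at random. It is \emph{bounded} if it is not randomized and keeps $x_2,x_3,\dots$ in $[-1,1]^d$. Let $V_\omega(x)$ be the infimum of $E\sum_t\omega_tc(x_t,u_t)$ over all policies starting from $x$. The problem is \emph{regular} if there is a $\Lambda$ such that, for every weight vector $\omega$, the function $V_\omega$ is finite and $\Lambda\omega_1$-Lipschitz on $\mathbb R^d$.

\subsection{The associated game}

Player 1 will receive a fresh random symbol at every stage, and will write $x_{t+1}$ into the public belief about it. Posterior beliefs must average to the prior, so $x_{t+1}$ is written with a random sign. Player 2's actions penalize errors in reading and writing.

Let $D=d+1$ and number the coordinates of $\mathbb R^D$ from $0$ to $d$. Let $\mathcal E$ consist of the unit coordinate vectors and their negatives. The state is $k=(e,f)\in\mathcal K=\mathcal E^2$. In the next state $(e',f')$, the symbol $e'$ is uniform. Independently, $f'$ is a copy of $e$ with probability $1/2$ and a fresh uniform symbol otherwise. With $|\mathcal L|=1$, this gives a forgetful game.

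A belief \emph{encodes} $x\in\mathbb R^d$ if, under it, $e$ is uniform and
\[
2D\,E[f]=\pm(1,x).
\]
As the prior we take $e$ uniform and $f$ independent with probabilities $(1+\frac12(1,x_1)^Tf)/(2D)$. It encodes the initial state $x_1$.

An action of player 1 is a triple $a=(\iota,\varsigma,\xi)\in\{-1,1\}^2\times\Xi$. The entry $\iota$ is meant to repeat the previous sign, and $\varsigma$ is the new sign. Let $r\in\Delta(\mathcal K\times\mathcal A)$ be a joint law of the state and the action. Let $\mathbf 1_{\varsigma\xi}$ indicate that the action ends in $(\varsigma,\xi)$, and define the linear functions
\[
\tilde x(r)=2D\,E_r[\iota\,(f_1,\dots,f_d)],\qquad
\pi_{\varsigma\xi}(r)=E_r[\mathbf 1_{\varsigma\xi}],\qquad
Z_{\varsigma\xi}(r)=\varsigma D\,E_r[e\,\mathbf 1_{\varsigma\xi}].
\]
Let $\tilde u(r)$ consist of coordinates $1,\dots,d'$ of $\sum_{\varsigma,\xi}Z_{\varsigma\xi}(r)$. Put $\pi=1/(2|\Xi|)$, and let $\err(r)$ be the largest of the numbers
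\begin{equation}\label{eq:err}
\big|E_r[\iota]-2D\,E_r[f_0]\big|,\qquad \operatorname{dist}(\tilde u,U),\qquad
|\pi_{\varsigma\xi}-\pi|,\qquad \big\|Z_{\varsigma\xi}-\pi\,(1,F_\xi(\tilde x,\tilde u))\big\| .
\end{equation}
For a constant $M>0$, the function
\[
\Psi(r)=c(\tilde x(r),\tilde u(r))+M\err(r)
\]
is a maximum of finitely many affine functions on a simplex. So there are a finite set $\mathcal B$ and numbers $C_k(a,b)$ with $\Psi(r)=\max_{b\in\mathcal B}E_r[C_k(a,b)]$. Set $G_k(a,b)=\max C-C_k(a,b)$. We call $C$ the cost of player 1.

Given $\sigma$, let $r_t$ be the law of $(k_t,a_t)$ given $\mathcal H_t$. The \emph{greedy reply} of player 2 plays the first $b$, in a fixed order, that maximizes $E_{r_t}[C_k(a,b)]$. The conditional expected cost at stage $t$ equals $\Psi(r_t)$ against this reply, and is at most $\Psi(r_t)$ against any strategy.

The next lemma is an exact penalty statement in which one penalty works for all horizons and all weights.

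\begin{lemma}\label{lem:sim}
For a regular control problem and all sufficiently large $M$, the following hold whenever a belief $p$ encodes $x$.
\begin{enumerate}
\item[(a)] Every bounded policy from $x$ is implemented by a strategy of player 1 from $p$. The beliefs encode the states of the policy, and against any $\tau$ the expected cost at each stage is at most that of the policy.
\item[(b)] Suppose that a bounded policy attains $V_\omega(x)$. Then the minmax cost of $\Gamma_\omega(p)$ is $V_\omega(x)$. Every security strategy, played against its greedy reply, generates an optimal policy in the following sense. The beliefs, including the one after the last stage, encode its states $x_t$, and $\Psi(r_t)=c(x_t,u_t)$.
\end{enumerate}
For rational data, a suitable rational $M$ can be computed from the data and $\Lambda$.
\end{lemma}

The game has $|\mathcal K|=4(d+1)^2$ and $|\mathcal A|=4|\Xi|$. Scaling its payoffs into $[0,1]$ preserves security strategies and multiplies all losses by one constant. The proofs below use the unscaled game.

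\section{Performance Analysis}\label{sec:perf}

\subsection{Disjoint windows}

\begin{theorem}\label{thm:wbw}
Let $n\le N$ and $H=\sum_{j\ge1,\ jn<N}\lambda^{jn}$.
\begin{enumerate}
\item[(a)] In a $\delta$-positive game, every window-by-window strategy satisfies
\[
v_{N,\lambda}(p,q)-J^\sigma_{N,\lambda}\le 3\bar GH/\delta^2 .
\]
\item[(b)] There are a forgetful game with rational data and a constant $c_0>0$ such that $v_{N,\lambda}(p,q)-J^\sigma_{N,\lambda}\ge c_0H$ for all $n\le N$, all $\lambda\in[1/2,1]$ and all window-by-window strategies.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $n_j$ be the length of the window starting at stage $jn+1$. Repeated use of \eqref{eq:primal} gives
\[
v_{N,\lambda}(p,q)\le v_{n,\lambda}(p,q)+\sum_{j\ge1,\ jn<N}\lambda^{jn}\max v_{n_j,\lambda}.
\]
The first window earns at least $v_{n,\lambda}(p,q)$. For each later window, condition on player 2's information at its start and apply Lemma \ref{lem:any}.

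(b) Take $d=1$, $|\Xi|=1$, $U=[0,1]$, $F(x,u)=u$, $c(x,u)=4x-u$ and $x_1=0$. This problem is regular with $\Lambda=4$. Its discounted cost over $j$ stages is
\[
4x_1+(4\lambda-1)\sum_{t<j}\lambda^{t-1}u_t-\lambda^{j-1}u_j .
\]
So the only optimal policy uses $u=1$ at the last stage and $u=0$ before. By Lemma \ref{lem:sim}(b), a window-by-window strategy facing its greedy reply uses $u=1$ at the end of every window. Its cost exceeds the optimum by $(4-1/\lambda)H\ge2H$.
\end{proof}

At $\lambda=1$ we have $H=\lceil N/n\rceil-1$, so the worst-case loss per stage has order $1/n$.

Part (a) needs an assumption on the transitions. Suppose that player 1 may either wait and earn $1$, or earn $1+\epsilon$ and move to an absorbing state with payoff $0$. At $\lambda=1$ it quits at stage $n$ and loses $N-n$, which is within a factor $1+\epsilon$ of \eqref{eq:OL}.

\subsection{Overlapping windows}

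\begin{theorem}\label{thm:overlap}
In any game, every $(n,m)$-window strategy satisfies
\[
\loss(\sigma)\le\osc(v_n-v_{n-m})/m .
\]
In a $\delta$-positive game there are therefore integers $m(n)\in[n/2,n]$ such that all $(n,m(n))$-window strategies have loss $o(1/n)$.
\end{theorem}

\begin{proof}
Let $\underline\gamma$ and $\bar\gamma$ be the minimum and maximum of $v_n-v_{n-m}$. By \eqref{eq:primal}, $v_{i+m}\le v_i+\bar\gamma$ for all $i\ge n-m$. Hence $\limsup_N v_N(p,q)/N\le\bar\gamma/m$.

Fix $\tau$ and put $W^j_t=E[w_j(p_t,\nu_t)-\nu_t(l_t)]$. By \eqref{eq:dual}, the block starting at stage $t$ earns at least $W_t^n-W_{t+m}^{n-m}$. By \eqref{eq:conj}, $w_n\ge w_{n-m}+\underline\gamma$, so the block earns at least $W_t^n-W_{t+m}^n+\underline\gamma$. The same formulas give $W^n_1=v_n(p,q)\ge0$ and $W^n_t\le n\bar G$. Summing over $i$ blocks yields $J^\sigma_{im}\ge i\underline\gamma-n\bar G$, which proves the inequality. For the last claim, take $m(n)=n-j$ with $j$ attaining the minimum in Lemma \ref{lem:osc}.
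\end{proof}

\subsection{Lower bounds for all look-ahead strategies}

We use control problems in which lowering a level $s$ costs something now and saves a small running cost forever. Let $\Xi=\Sigma\cup\{\#\}$, $U=[0,1]$ and $x=(s,y)$, with initial state $(1,0)$. Take matrices $S_\xi$ with $\|S_\xi\|\le1/2$ for $\xi\in\Sigma$, an affine map $y^0$ with $\|y^0(u)\|\le1$ on $U$, and a row vector $\phi$. Set
\begin{equation}\label{eq:level}
F_\#(x,u)=(u,y^0(u)),\qquad F_\xi(x,u)=(u,S_\xi y),\qquad c(x,u)=|u-s|+(\phi y)^+ .
\end{equation}
Using the same controls from two initial states shows that the problem is regular, with $\Lambda=1+2\sum_i|\phi_i|$. The cube $[-1,1]^d$ is invariant and $U$ is compact, so a bounded optimal policy exists from every point of the cube.

For a word $\mathbf w=\xi_1\cdots\xi_j$ over $\Sigma$, possibly empty, let $h_{\mathbf w}(u)=\phi S_{\xi_j}\cdots S_{\xi_1}y^0(u)$. Define the convex function
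\[
g(u)=\sum_{\mathbf w}|\Xi|^{-|\mathbf w|-1}h_{\mathbf w}(u)^+ ,
\]
and let $g'_-$ be its left derivative.

\begin{proposition}\label{prop:stuck}
Assume that every $h_{\mathbf w}$ is nondecreasing and that $h_{\mathbf w}(0)\le0$. There is a constant $C_0$ with the following property. If $\bar s\in(0,1]$ and $n\,g'_-(\bar s)<1$, then every $n$-look-ahead strategy in the associated game satisfies
\[
v_N(p,q)-J_N^\sigma\ge Ng(\bar s)-C_0\qquad\text{for all }N .
\]
\end{proposition}

\begin{proof}
Take a weight vector of length at most $n$, extended by zeros. Suppose that $\xi_t=\#$ and that the following symbols spell $\mathbf w$. Then $\phi y=h_{\mathbf w}(u_t)$ at stage $t+1+|\mathbf w|$. This event is independent of $u_t$. So, up to a term that does not depend on the policy, the expected weighted cost from $(s,y)$ is
\begin{equation}\label{eq:reduced}
E\sum_t\big[\omega_t|u_t-u_{t-1}|+g_t(u_t)\big],\qquad
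g_t(u)=\sum_{\mathbf w}\omega_{t+1+|\mathbf w|}\,|\Xi|^{-|\mathbf w|-1}h_{\mathbf w}(u)^+,
\end{equation}
where $u_0=s$.

Let $s\ge\bar s$. Replace $u_t$ by $\hat u_t=\max\{u_t,\bar s\}$ and put $\beta_t=\hat u_t-u_t$. Then $\beta_0=0$ and
\[
|u_t-u_{t-1}|=|\hat u_t-\hat u_{t-1}|+|\beta_t-\beta_{t-1}| .
\]
The movement cost thus falls by $B=\sum_t\omega_t|\beta_t-\beta_{t-1}|$. Since the $h_{\mathbf w}$ are nondecreasing and the weights are nonincreasing, the running cost rises by at most
\[
g'_-(\bar s)\sum_t\omega_t\beta_t\le g'_-(\bar s)\sum_t\omega_t\sum_{i\le t}|\beta_i-\beta_{i-1}|\le n\,g'_-(\bar s)B .
\]
Every optimal policy therefore has $B=0$ almost surely, and keeps $u_t\ge\bar s$.

Let player 2 use the greedy reply to $\sigma$. By Lemma \ref{lem:sim}(b) and induction over the blocks, the play follows the control problem with $u_t\ge\bar s$ at all stages. Apply \eqref{eq:reduced} with $N$ unit weights. The expected cost is at least
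\[
Ng(\bar s)-\sum_{\mathbf w}(|\mathbf w|+1)\,|\Xi|^{-|\mathbf w|-1}h_{\mathbf w}(1)^+ ,
\]
and the series converges because $h_{\mathbf w}(1)=O(2^{-|\mathbf w|})$. On the other hand, by Lemma \ref{lem:sim}(a), the policy $u\equiv0$ guarantees a total cost of at most $1$.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] There are a forgetful game with $64$ states and rational data and a constant $c_0>0$ such that, for every $n\ge1$, every $n$-look-ahead strategy satisfies
\[
\loss(\sigma)\ge\frac{c_0}{n\log^2(2n)} .
\]
\item[(b)] For every positive sequence $\eta_n\to0$ there is a forgetful game with $196$ states and real payoffs in $[0,1]$ such that, for infinitely many $n$, every $n$-look-ahead strategy satisfies $\loss(\sigma)\ge\eta_n/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In \eqref{eq:level}, let $\Sigma$ have one letter and take
\[
y^0(u)=(u,-1),\qquad Sy=\tfrac14(y_1,\ y_1+y_2),\qquad \phi y=y_2 .
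\]
The word of length $j$ gives $h(u)=4^{-j}(ju-1)$, so $g(u)=\frac12\sum_j8^{-j}(ju-1)^+$. For every integer $i\ge1$,
\[
g'_-(1/i)=\tfrac12\sum_{j>i}j\,8^{-j}\le i\,8^{-i},\qquad g(1/i)\ge\frac{8^{-i}}{16\,i}.
\]
Let $i$ be the least positive integer with $ni8^{-i}<1$. Minimality gives $8^{-i}\ge1/(8ni)$ and $4^{i-1}\le n$. Proposition \ref{prop:stuck} with $\bar s=1/i$ gives a loss of at least $1/(128\,n\,i^2)$.

(b) We will choose integers $\ell_1=2$ and $\ell_{i+1}\ge2\ell_i$. Let $\theta=\sum_i4^{-\ell_i}$, $\Sigma=\{0,1\}$, and
\begin{gather*}
y^0(u)=(u,1,1,\theta,\theta^2),\qquad \phi y=y_1-y_3-4(16y_5-8y_4+y_2),\\
S_\xi y=\tfrac1{50}\big(y_1,\ y_2,\ y_3/2,\ 4y_4-\xi y_2,\ 16y_5-8\xi y_4+\xi y_2\big).
\end{gather*}
Define $\zeta(\emptyset)=\theta$ and $\zeta(\mathbf w\xi)=4\zeta(\mathbf w)-\xi$. By induction, the word $\mathbf w$ maps $y^0(u)$ to $50^{-|\mathbf w|}(u,1,2^{-|\mathbf w|},\zeta(\mathbf w),\zeta(\mathbf w)^2)$. Therefore
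\[
h_{\mathbf w}(u)=50^{-|\mathbf w|}\big(u-2^{-|\mathbf w|}-4\,\zeta(\mathbf w1)^2\big).
\]

Suppose that $\mathbf w1$ is not a prefix of the base $4$ expansion of $\theta$. All digits are $0$ or $1$, so the first differing digit gives $|\zeta(\mathbf w1)|\ge2/3$. Then $h_{\mathbf w}<0$ on $[0,1]$.

Otherwise $|\mathbf w|+1=\ell_i$ for some $i$, and $0<\zeta(\mathbf w1)\le\frac43\,4^{-\ell_i}$. It follows that on $[0,1]$
\[
g(u)=\sum_i\gamma_i(u-s_i)^+,\qquad \gamma_i=\tfrac13\,150^{1-\ell_i},\qquad 2^{1-\ell_i}\le s_i\le2^{2-\ell_i}.
\]
In particular, $s_i\le1$ and $s_i-s_{i+1}\ge2^{-\ell_i}$. Put $n_i=150^{\ell_{i+1}-1}=1/(3\gamma_{i+1})$. Then
\[
n_i\,g'_-(s_i)=n_i\sum_{j>i}\gamma_j\le\tfrac23,\qquad g(s_i)\ge\frac{2^{-\ell_i}}{3n_i}.
\]
Given $\ell_i$, choose $\ell_{i+1}$ so large that $\eta_{n_i}\le2^{-\ell_i}/(3i)$. By Proposition \ref{prop:stuck}, every $n_i$-look-ahead strategy has loss at least $i\,\eta_{n_i}/n_i$. For large $i$, the factor $i$ absorbs the scaling of the payoffs.
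\end{proof}

Part (b) shows that the $o(1/n)$ of Theorem \ref{thm:overlap} cannot be replaced by any prescribed rate that is $o(1/n)$. In the game of part (a), no look-ahead strategy improves on the $O(1/n)$ bound for disjoint windows by more than a factor of order $\log^2 n$.

\begin{corollary}\label{cor:undec}
No algorithm decides, given a forgetful game with rational data, whether there are an $n$ and an $n$-look-ahead strategy with loss $0$.
\end{corollary}

\begin{proof}
Take finitely many integer matrices $B_\xi$, an integer row $z'$ and an integer column $z$, and let $\psi(\xi_1\cdots\xi_j)=z'B_{\xi_j}\cdots B_{\xi_1}z$. It is undecidable whether $\psi(\mathbf w)=0$ for some word $\mathbf w$ \cite[Section II.12]{SS}. Choose a rational $\rho>0$ with $\rho\|z\|^2\le1$ and $\rho\|B_\xi\|^2\le1/2$ for all $\xi$. In \eqref{eq:level} take
\[
y^0(u)=(u,\ \rho\,z\otimes z),\qquad S_\xi=\tfrac12\operatorname{diag}(1,\ \rho B_\xi\otimes B_\xi),\qquad \phi=(1,\ -z'\otimes z').
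\]
Then $h_{\mathbf w}(u)=2^{-|\mathbf w|}(u-s_{\mathbf w})$, where $s_{\mathbf w}=\rho^{|\mathbf w|+1}\psi(\mathbf w)^2$ tends to $0$ as $|\mathbf w|\to\infty$.

If $\psi$ has no zero, then $g'_-(\bar s)\to0$ as $\bar s\downarrow0$, while $g(\bar s)>0$ for all $\bar s>0$. Proposition \ref{prop:stuck} gives a positive loss for every $n$.

If $\psi(\mathbf w)=0$, take $n$ unit weights and put $t_0=n-1-|\mathbf w|$. In \eqref{eq:reduced} we have $g_t(u)\ge\gamma u$ for $t\le t_0$, with $\gamma>0$ independent of $n$. Choose $n$ with $\gamma t_0\ge1$. With $\mu=\min_{1\le t\le t_0}u_t$, the sum in \eqref{eq:reduced} is at least $s-\mu+\gamma t_0\mu\ge s$. So $u\equiv0$ is optimal in every window. By Lemma \ref{lem:sim}, implementing it forever is an $n$-look-ahead strategy. Its total cost is at most $1$ and the minmax cost is nonnegative, so its loss is $0$.
\end{proof}

\subsection{Lower bounds for frequent re-solving}

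The bounds of the next theorem do not decrease with the window length $n$.

\begin{theorem}\label{thm:resolve}
\begin{enumerate}
\item[(a)] There are a forgetful game with rational data and a constant $c_0>0$ such that every $(n,m)$-window strategy with $m$ odd has $\loss(\sigma)\ge c_0/m$. In particular, receding horizon play loses at least $c_0$ per stage for every $n$.
\item[(b)] For every $\epsilon>0$ there are a forgetful game with real payoffs and a constant $c_0>0$ such that, for all $1\le m\le n$, every $(n,m)$-window strategy has $\loss(\sigma)\ge c_0\,m^{-1-\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The controller will be induced to match the position that a clock will have at the end of the current window.

\emph{The control problem.} Let $R$ rotate the $i$th coordinate plane of $\mathbb R^{2\kappa}$ by the angle $2\pi\theta_i$, for $i=1,\dots,\kappa$. In this proof $\pi$ has its usual meaning. Let $T(y)=\frac1{8\kappa}\sum_iy_{2i-1}$. The state is $(s,o,z,y)$, the control is $(s',o')\in\mathbb R^2$, and $|\Xi|=1$. The other coordinates and the cost are
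\[
z'=\frac{z+s'}2,\qquad y'=Ry,\qquad c=|s'-s|+\max\{o',\,4|z'-T(y')|\}-o .
\]
Initially $s=o=z=0$ and $y=(1,0,\dots,1,0)$. Write $T_t=T(y_t)$, so that $|T_t|\le1/8$ along the play. By telescoping, every control sequence satisfies
\begin{equation}\label{eq:tele}
\sum_{t=1}^jc(x_t,u_t)\ge\sum_{t=1}^j|s_{t+1}-s_t|+4|z_{j+1}-T_{j+1}|-o_1 ,
\end{equation}
with equality if $o_t=4|z_t-T_t|$ for all $t\ge2$.

A weighted cost is a nonnegative combination of these partial sums, so $V_\omega$ is finite. Now change the initial state by at most $\varepsilon$ in each coordinate, and keep the controls $s'$. Each $4|z_t-T_t|$ changes by at most $5\varepsilon$. If every control $o'$ is raised by $5\varepsilon$, the first stage cost rises by at most $9\varepsilon$ and no later cost rises. So the problem is regular with $\Lambda=9$.

\emph{One window.} Consider $n$ unit weights and a starting state with $|z_1|\le1/8$ and $y_1$ on the orbit of the clock. With $\beta_t=1-2^{t-n-1}$,
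\[
z_{n+1}=2^{-n}z_1+\beta_1s_1+\sum_{t=1}^n\beta_t(s_{t+1}-s_t).
\]
We have $\beta_t<\beta_1$ for $t>1$ and $4\beta_1>1$. By the triangle inequality, the right side of \eqref{eq:tele} with $j=n$ is at least
\[
|T_{n+1}-2^{-n}z_1-\beta_1s_1|/\beta_1-o_1 .
\]
Equality holds exactly when $s_2=\dots=s_{n+1}=s^*$, where
\begin{equation}\label{eq:aim}
T_{n+1}=2^{-n}z_1+(1-2^{-n})s^* .
\end{equation}
For this choice $|s^*|\le3/8$, and $z_t$ moves monotonically from $z_1$ to $T_{n+1}$, so $|z_t|\le1/8$. Taking $o_t=4|z_t-T_t|\le1$ gives a bounded optimal policy. Every optimal policy uses the constant level $s^*$.

\emph{Many windows.} Let an $(n,m)$-window strategy face its greedy reply. By Lemma \ref{lem:sim}(b) and induction, it uses a constant level $s^j$ in block $j=0,1,\dots$. Let $z^j$ be the value of $z$ at the start of that block, and let $T^j=T_{jm+n+1}$. Then \eqref{eq:aim} and the dynamics give
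\[
T^j=2^{-n}z^j+(1-2^{-n})s^j,\qquad z^{j+1}=2^{-m}z^j+(1-2^{-m})s^j,\qquad z^0=0 .
\]
Set $s^j=0$ for $j<0$. The sequence $(T^j)$ is the convolution of $(s^j)$ with a probability distribution on the nonnegative integers. Hence
\[
\sum_{j=1}^I|T^j-T^{j-1}|\le\sum_{j=0}^I|s^j-s^{j-1}| .
\]
By \eqref{eq:tele}, the right side is at most the cost of the first $I+1$ blocks. The bounded policy with $s\equiv0$ and $o_t=4|T_t|$ for $t\ge2$ has total cost at most $1/2$. Therefore
\begin{equation}\label{eq:tv}
\loss(\sigma)\ge\frac1m\limsup_{I\to\infty}\frac1I\sum_{j=1}^I|T^j-T^{j-1}| .
\end{equation}

For (a), take $\kappa=1$ and $\theta_1=1/2$. The data are rational, and $|T^j-T^{j-1}|=1/4$ when $m$ is odd.

For (b), take $\kappa>1/\epsilon$. Since $\sum_m m^{-\epsilon\kappa}<\infty$, the Borel--Cantelli lemma shows that almost every $\theta\in[0,1]^\kappa$ has a constant $c_1>0$ with
\[
\max_i|\sin(\pi m\theta_i)|\ge c_1m^{-\epsilon}\qquad\text{for all }m\ge1 .
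\]
Choose such a $\theta$ with $1,\theta_1,\dots,\theta_\kappa$ linearly independent over the rationals. We have
\[
T^j-T^{j-1}=-\frac1{4\kappa}\sum_i\sin(\pi m\theta_i)\,\sin\big(2\pi(jm+n-m/2)\theta_i\big).
\]
By Weyl's equidistribution theorem, the averages in \eqref{eq:tv} converge to the mean absolute value of this sum with independent uniform phases. Conditioning on one phase and using Jensen's inequality bounds that mean below by $\max_i|\sin(\pi m\theta_i)|/(2\pi\kappa)$. This proves (b).
\end{proof}

\section{Case study}\label{sec:case}

In the underwater jamming game of \cite{OL}, every transition probability is at least $0.1$. At $\lambda=1$, the bound \eqref{eq:OL} allows a long-run loss of $\bar G$ per stage for every window length. Theorem \ref{thm:wbw} gives $300\,\bar G/n$, so the loss of the window-by-window method in that game tends to zero. Theorem \ref{thm:overlap} gives $o(1/n)$ with a suitable overlap. The constant is too large to explain the experiments of \cite{OL}, which use $n=2$ and $n=3$.

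Our lower bounds concern other games, and the jamming game may have a faster rate. By Theorem \ref{thm:main}, such a rate cannot be deduced from positivity of the transitions alone.

\section{Conclusion}

In undiscounted stochastic Bayesian games with positive transitions, disjoint windows have a worst-case loss of order $1/n$ per stage. Overlapping windows achieve $o(1/n)$. No re-solving schedule and no nonincreasing weights achieve a better rate in all such games, and frequent re-solving can be much worse than disjoint windows. The lower bounds concern exact solutions of windows without a terminal payoff. They do not apply to methods that estimate the continuation value beyond the window.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:osc}}

Let $\mathcal D$ be the set of pairs $(p,q)$ whose coordinates are all at least $\delta$. Formula \eqref{eq:primal} evaluates $v=v_{n-1,\lambda}$ only on $\mathcal D$. Since $v$ is continuous and concave-convex, it has a saddle point $(p^*,q^*)$, with value $v^*$. For $(p,q)\in\mathcal D$ we can write $p=\delta p^*+(1-\delta)p'$ and $q=\delta q^*+(1-\delta)q'$ with probability vectors $p',q'$. Concavity in $p$ and convexity in $q$ give
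\[
\delta v^*+(1-\delta)\min v\le v(p,q)\le\delta v^*+(1-\delta)\max v .
\]
By \eqref{eq:primal}, $\osc v_{n,\lambda}\le\bar G+(1-\delta)\osc v_{n-1,\lambda}$. Induction gives the first claim.

Let $(p,q),(p',q)\in\mathcal D$ with $\varepsilon=\|p-p'\|>0$. Then $p''=p'+(\delta/\varepsilon)(p'-p)$ is a probability vector and $p'=(\delta p+\varepsilon p'')/(\delta+\varepsilon)$. Concavity gives $v_n(p',q)\ge v_n(p,q)-\varepsilon\bar G/\delta^2$. A symmetric argument applies to $q$. Thus the $v_n$ are uniformly Lipschitz on $\mathcal D$. By the Arzel\`a--Ascoli theorem, their restrictions to $\mathcal D$ are totally bounded in the seminorm $\osc$.

Formula \eqref{eq:primal} gives $\osc(v_{i+1}-v_{j+1})\le\osc\big((v_i-v_j)|_{\mathcal D}\big)$. So the functions $v_n$ themselves are totally bounded in $\osc$. For every $\eta>0$ there is therefore a $j_0$ such that every $v_n$ is within $\eta$ of some $v_j$ with $j\le j_0$. Taking $n\ge2j_0$ proves the second claim. \qed

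\subsection{Proof of Lemma \ref{lem:any}}

Let $q^*$ attain the minimum in \eqref{eq:conj}. Averaging the inequalities $\nu(l)+\alpha_l(\sigma)\ge w_{n,\lambda}(p,\nu)$ with weights $q^*$ gives $\sum_lq^*(l)\alpha_l(\sigma)\ge v_{n,\lambda}(p,q^*)$. So some $l_0$ has
\[
\alpha_{l_0}(\sigma)\ge\min v_{n,\lambda}\ge\lambda\min v_{n-1,\lambda}.
\]

Put $\bar v=\max v_{n-1,\lambda}$. Given $(a_1,b_1,l_2)=(a,b,l')$, write the least continuation payoff to which player 2 can hold $\sigma$ as $\bar v-\beta_{ab}(l')$. Player 2 can use a security strategy of the remaining game, so $\beta_{ab}(l')\ge0$. Define
\[
B_l(b)=\lambda\sum_a\Pr(a_1=a)\sum_{l'}Q_{a,b}(l,l')\beta_{ab}(l').
\]
Then $\alpha_l(\sigma)=\min_b\{E[G_{k_1,l}(a_1,b)]+\lambda\bar v-B_l(b)\}$. The bound for $l_0$ and Lemma \ref{lem:osc} give, for every $b$,
\[
B_{l_0}(b)\le\bar G+\lambda\osc v_{n-1,\lambda}\le2\bar G/\delta .
\]
Since $Q_{a,b}(l,l')\le Q_{a,b}(l_0,l')/\delta$, we have $B_l(b)\le2\bar G/\delta^2$ for all $l$. Finally, $\lambda\bar v\ge\max v_{n,\lambda}-\bar G$ by \eqref{eq:primal}. Hence $\alpha_l(\sigma)\ge\max v_{n,\lambda}-3\bar G/\delta^2$. \qed

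\subsection{Proof of Lemma \ref{lem:sim}}

Let $\varsigma_0$ be the sign with which $p$ encodes $x$. For any strategy, define $(\chi_t,x_t)\in\mathbb R\times\mathbb R^d$ as $2D\varsigma_{t-1}$ times the mean of $f$ under $p_t$. Then $(\chi_1,x_1)=(1,x)$. By the transition rule, $e$ is uniform under every $p_t$, and
\begin{equation}\label{eq:next}
(\chi_{t+1},x_{t+1})=\varsigma_tD\,E_{r_t}[e\mid a=a_t].
\end{equation}

(a) Suppose that $\chi_t=1$ and that the policy prescribes $u_t$ in state $x_t$. Player 1 sets $\iota=\varsigma_{t-1}$ and, having seen $e$, chooses $(\varsigma,\xi)$ with probability
\[
\pi\,\big(1+\varsigma\,(1,F_\xi(x_t,u_t))^Te\big).
\]
These numbers sum to $1$, and they are nonnegative because the policy is bounded. For uniform $e$ we have $E[e]=0$, and $D\,E[ee^T]$ is the identity matrix. Hence $\pi_{\varsigma\xi}=\pi$ and $Z_{\varsigma\xi}=\pi(1,F_\xi(x_t,u_t))$. Also $\tilde x=x_t$ and $\tilde u=u_t$. So $\err(r_t)=0$ and $\Psi(r_t)=c(x_t,u_t)$. By \eqref{eq:next}, $\chi_{t+1}=1$ and $x_{t+1}=F_{\xi_t}(x_t,u_t)$. Induction proves (a).

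(b) Let $\omega$ have length $n$. Put $V_t=V_{(\omega_t,\dots,\omega_n)}$, $V_{n+1}=0$ and $\omega_{n+1}=0$. The dynamic programming equation is
\[
V_t(x)=\inf_{u\in U}\Big\{\omega_tc(x,u)+\frac1{|\Xi|}\sum_\xi V_{t+1}(F_\xi(x,u))\Big\}.
\]
It shows that $V_t$ is convex. So is
\[
\Phi_t(\chi,x)=V_t(x)-2D\Lambda\,\omega_t(1-\chi).
\]
We claim that, for large $M$, every strategy played against its greedy reply satisfies
\begin{equation}\label{eq:drift}
\omega_t\Psi(r_t)+E\big[\Phi_{t+1}(\chi_{t+1},x_{t+1})\mid\mathcal H_t\big]\ge\Phi_t(\chi_t,x_t)+\omega_t\err(r_t).
\end{equation}

Write $\varepsilon=\err(r_t)$. The constants in $O(\cdot)$ below are computable from the control problem and $\Lambda$, and do not depend on $M$, $\omega$ or $t$. The vectors $\tilde x$ and $\tilde u$ range over bounded sets. Because $\omega_{t+1}\le\omega_t$, the function $\Phi_{t+1}$ is $O(\omega_t)$-Lipschitz. By \eqref{eq:err},
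\[
\big\|Z_{\varsigma\xi}-\pi_{\varsigma\xi}\,(1,F_\xi(\tilde x,\tilde u))\big\|=O(\varepsilon).
\]
Using \eqref{eq:next} and Jensen's inequality, and omitting terms with $\pi_{\varsigma\xi}=0$, we obtain
\begin{align*}
E\big[\Phi_{t+1}(\chi_{t+1},x_{t+1})\mid\mathcal H_t\big]
&\ge\sum_{\varsigma,\xi}\pi_{\varsigma\xi}\,\Phi_{t+1}(Z_{\varsigma\xi}/\pi_{\varsigma\xi})\\
&\ge\sum_{\varsigma,\xi}\pi_{\varsigma\xi}\,V_{t+1}(F_\xi(\tilde x,\tilde u))-O(\omega_t\varepsilon)\\
&\ge\frac1{|\Xi|}\sum_\xi V_{t+1}(F_\xi(\tilde x,\tilde u))-O(\omega_t\varepsilon).
\end{align*}
In the last step, the numbers $\pi_{\varsigma\xi}-\pi$ sum to zero and are at most $\varepsilon$ in absolute value, and the values of $V_{t+1}$ involved differ by $O(\omega_t)$.

Replacing $\tilde u$ by a nearest point of $U$ moves it by at most $\varepsilon$. The dynamic programming equation now shows that the left side of \eqref{eq:drift} is at least
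\[
V_t(\tilde x)+M\omega_t\varepsilon-O(\omega_t\varepsilon).
\]
By the first number in \eqref{eq:err},
\[
\|\tilde x-x_t\|\le2D\,E_{r_t}|\iota-\varsigma_{t-1}|=2D\big(1-\varsigma_{t-1}E_{r_t}[\iota]\big)\le2D(1-\chi_t+\varepsilon).
\]
Regularity then gives $V_t(\tilde x)\ge\Phi_t(\chi_t,x_t)-2D\Lambda\omega_t\varepsilon$. So \eqref{eq:drift} holds once $M$ exceeds the accumulated constant by $1$.

Summing \eqref{eq:drift} over $t$ gives
\[
E\sum_{t=1}^n\omega_t\Psi(r_t)\ge V_\omega(x)+E\sum_{t=1}^n\omega_t\err(r_t).
\]
By (a) and the hypothesis, player 1 can guarantee a cost of at most $V_\omega(x)$. Hence the minmax cost is $V_\omega(x)$, and a security strategy facing its greedy reply has $\err(r_t)=0$ almost surely for all $t$.

If $\chi_t=1$ and $\err(r_t)=0$, then $E_{r_t}[\iota]=\varsigma_{t-1}$. So $\iota=\varsigma_{t-1}$ almost surely, and $\tilde x=x_t$. The control $u_t=\tilde u(r_t)$ lies in $U$ and is a function of $\mathcal H_t$. Given $\mathcal H_t$, the pair $(\varsigma_t,\xi_t)$ is uniform and determines $a_t$. By \eqref{eq:next},
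\[
(\chi_{t+1},x_{t+1})=Z_{\varsigma_t\xi_t}/\pi=(1,F_{\xi_t}(x_t,u_t)).
\]
By induction, $(u_t)$ is a policy, randomized by the signs, whose states are encoded by the beliefs, and $\Psi(r_t)=c(x_t,u_t)$. Its expected weighted cost is $V_\omega(x)$, so it is optimal. \qed

\end{document}
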